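# Asynchronous Consensus ADMM: Counterexamples under Bounded Delay, and a Short Proof under I.I.D. Symmetric Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous ADMM lets a master solve a consensus problem without waiting for its slowest worker. Zhang and Kwok (2014) state an $O(N\tau/(TS))$ rate for this algorithm, assuming a partial barrier, bounded delay and equal arrival probabilities. We show that their theorem is false as stated: the expected error can be unbounded on scalar strongly convex quadratics. It therefore has no proof at full strength. We then give a short, self-contained proof of a corrected theorem, in which the master and workers start from the same point and the arrival sets are i.i.d. and symmetric in the workers. The stated bound then holds, with $N/S$ improved to $2-S/N$, when the expectation is restricted to runs that serve every worker at least $T/\tau$ times. For averages over the master's clock, this restriction is not needed.

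## 1. Introduction

Large data sets are commonly spread over many machines, each of which knows one term $f_i$ of the training objective. Learning then takes the form of a consensus problem,

$$\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad x_i=z,\quad i=1,\dots,N. \tag{1}$$

The alternating direction method of multipliers (ADMM) assigns each $x_i$ to a worker and $z$ to a master (Boyd et al., 2011). In its usual form, one slow worker holds up all the others.

The async-ADMM algorithm of Zhang and Kwok (2014) proceeds once at least $S$ workers have reported, provided that each is heard at least once in every $\tau$ iterations. Their main result, Theorem 4.2, bounds the expected error after $T$ iterations by $N\tau/(2TS)$ times an initial squared distance. Its only probabilistic hypothesis is that all workers are equally likely to arrive at each iteration.

Our aim was a simpler proof of that theorem. This aim cannot be met at full strength, and we establish the following instead.

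(i) The theorem is false, whether the equal probabilities are unconditional or conditional on the past.

(ii) A corrected theorem holds for the same update rules, with a common starting point and i.i.d. symmetric arrivals. Its proof uses one subgradient inequality and one average over a random subset. It recovers the original bound for synchronous runs. It also recovers it for such arrivals conditioned on bounded delay, when $\tau$ divides $T$ and $\tau\ge 2+(N/S)\ln(NT)$.

Section 2 discusses earlier work, and Section 3 sets out the algorithm and the original claim. Section 4 proves the corrected theorem, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Related Work

### 2.1. ADMM without Stale Information

Synchronous ADMM has an $O(1/T)$ ergodic rate (He & Yuan, 2012). We use the standard telescoping argument behind this rate. We also use the variable $x+\lambda/\beta$, which comes from the Douglas–Rachford view of ADMM (Eckstein & Bertsekas, 1992). Iutzeler et al. (2013) and Wei and Ozdaglar (2013) activate random groups of nodes, but the active nodes work with current information.

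### 2.2. ADMM with Stale Information

The conference text of Zhang and Kwok (2014) states their theorem without a proof. We know of no proof elsewhere and of no earlier refutation.

Chang et al. (2016) analyze a related method for smooth objectives, with a large penalty and a proximal term at the master. They also warn that small changes to an asynchronous implementation can destroy convergence. ARock (Peng et al., 2016) covers nonsmooth problems by damping the updates according to the delay. As in that work, our potential function includes squared increments to pay for staleness.

The closest analysis is that of Wu et al. (2023). They observe that async-ADMM is a blockwise Douglas–Rachford iteration, and analyze an undamped variant in which the updated block is independent of the delay. In async-ADMM, the delay is the time since that same block was last updated, so their independence assumption does not hold.

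Our counterexamples also use classical ideas. Divergent schedules for linear asynchronous iterations go back to Chazan and Miranker (1969). Instability caused by switching between two rotations is familiar in control theory (Liberzon, 2003).

## 3. Asynchronous Consensus ADMM

Throughout, $N\ge2$, $\beta>0$, and each $f_i$ is a closed proper convex function on a Euclidean space. We fix a primal–dual solution of (1), so that $-\lambda_i^*\in\partial f_i(z^*)$ and $\sum_i\lambda_i^*=0$.

### 3.1. Updates by the Master and Workers

We index everything by the master's clock. At iteration $k$, worker $i$ has an outstanding message $(x_i^k,\lambda_i^k)$, which it is computing or has sent. The master stores a pair $(\hat x_i,\hat\lambda_i)$ for each worker. Write

$$X_i(z,\lambda)=\arg\min_x\ f_i(x)+\langle\lambda,x\rangle+\tfrac\beta2\|x-z\|^2 .$$

All nodes start from a common point $z^0$, with $\hat x_i=z^0$, $\hat\lambda_i=\lambda_i^0=0$ and $x_i^0=X_i(z^0,\lambda_i^0)$. Taking $z^0=0$ gives the zero initial storage of Zhang and Kwok.

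Let $\Phi_k$ be the set of workers that arrive at iteration $k$. The iteration has three steps.

1. For $i\in\Phi_k$, the master sets $(\hat x_i,\hat\lambda_i)\leftarrow(x_i^k,\lambda_i^k)$.
2. It sends $z^{k+1}=\frac1N\sum_{i=1}^N(\hat x_i+\hat\lambda_i/\beta)$ to the workers in $\Phi_k$.
3. These workers set $\lambda_i^{k+1}=\lambda_i^k+\beta(x_i^k-z^{k+1})$ and $x_i^{k+1}=X_i(z^{k+1},\lambda_i^{k+1})$. The other messages are unchanged.

Thus all messages outstanding at iteration $k$ are determined by $\Phi_0,\dots,\Phi_{k-1}$. The *partial barrier* requires $|\Phi_k|\ge S$. *Bounded delay* requires every worker to arrive in every window of $\tau$ consecutive iterations.

### 3.2. The Original Claim

Let $T_i$ be the number of arrivals of worker $i$ in the first $T$ iterations, and let $\bar x_i$ be the average of the $T_i$ primal iterates it delivers. Define

$$D_i(x)=f_i(x)-f_i(z^*)+\langle\lambda_i^*,x-z^*\rangle\ \ge 0,$$

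$$G_T=\sum_{i=1}^N D_i(\bar x_i),\qquad R=\sum_{i=1}^N\Big(\beta\|z^0-z^*\|^2+\tfrac1\beta\|\lambda_i^0-\lambda_i^*\|^2\Big).$$

Zhang and Kwok write $\bar x_i-\bar z$ in the inner product, where $\bar z$ is the master's average. This gives the same $G_T$, because $\sum_i\lambda_i^*=0$.

**Claim 3.1** (Zhang & Kwok, 2014, Theorem 4.2). *Suppose that the partial barrier and bounded delay conditions hold, and that at each iteration all workers are equally likely to arrive. Then*

$$\mathbb E\,G_T\le \frac{N\tau}{2TS}\,R. \tag{2}$$

**Remark.** Their formula for $\bar x_i$ begins one index earlier, at an iterate that their algorithm does not define. We follow their verbal description of $\bar x_i$. The counterexamples apply under both conventions.

### 3.3. Normalization

Subtract $z^*$ from all primal variables. Replace each multiplier $\lambda_i$ by $(\lambda_i-\lambda_i^*)/\beta$, and each $f_i$ by $D_i(z^*+\cdot)/\beta$. The updates keep their form, now with $\beta=1$, and both $G_T$ and $R$ are divided by $\beta$. In the proofs we may therefore assume

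$$\beta=1,\qquad z^*=\lambda_i^*=0,\qquad D_i=f_i\ge f_i(0)=0 .$$

The initial multipliers need no longer vanish, but they still sum to zero.

For worker $i$, define the stored value, the outstanding value and their difference:

$$u_i=\hat x_i+\hat\lambda_i,\qquad v_i=x_i+\lambda_i,\qquad d_i=v_i-u_i .$$

We omit $k$ where possible and mark values after the iteration by $+$. Then

$$z=\frac1N\sum_{i=1}^N u_i,\qquad\text{and}\qquad u_i^+=v_i=z^++\lambda_i^+\quad\text{for } i\in\Phi. \tag{3}$$

## 4. Convergence Analysis

We strengthen the hypothesis of equal probabilities as follows.

**Assumption 4.1.** *The sets $\Phi_0,\Phi_1,\dots$ are i.i.d. with $|\Phi_k|\ge S\ge1$, and sets of equal size are equally probable.*

This is the doubly uniform sampling of Richtárik and Takáč (2016). It includes a uniformly random choice of $S$ workers. The master does not enforce a delay bound in this model, so $\tau$ enters through the event

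$$\mathcal E=\{T_i\ge T/\tau\ \text{ for all } i\}.$$

We also consider the averages over the master's clock, $\tilde x_i=\frac1T\sum_{k<T}x_i^k$.

**Theorem 4.2.** *Under Assumption 4.1 and the initialization of Section 3.1, for all $T,\tau\ge1$,*

$$\mathbb E\big[G_T\mathbf 1_{\mathcal E}\big]\le\Big(2-\frac SN\Big)\frac{\tau}{2T}\,R\ \le\ \frac{N\tau}{2TS}\,R, \tag{4}$$

$$\mathbb E\sum_{i=1}^N D_i(\tilde x_i)\le\Big(2-\frac SN\Big)\frac{N}{2TS}\,R. \tag{5}$$

The factors have separate origins.

- The factor $2-S/N$ is the whole cost of stale information. It equals 1 for synchronous runs.
- The factors $\tau/T$ and $N/(TS)$ reflect the number of updates per worker. This is at least $T/\tau$ on $\mathcal E$, and at least $TS/N$ on average.

**Corollary 4.3.** *With the initialization of Section 3.1, bound (2) holds in each of the following special cases of Claim 3.1.*

*(a) $S=N$ or $\tau=1$.*

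*(b) The arrivals follow Assumption 4.1, conditioned on bounded delay during the first $T$ iterations, where $\tau$ divides $T$ and $\tau\ge2+(N/S)\ln(NT)$.*

### 4.1. Averaging over the Arrivals

In synchronous ADMM the new multipliers sum to zero, so $\sum_{i\in\Phi}\langle z^+,\lambda_i^+\rangle$ vanishes. This is the only extra term that asynchrony creates. To control it, put $s=|\Phi|$, $\Delta=u^+-u$, and

$$(Mu)_i=z+\frac{u_i-z}{N-1},\qquad \rho=\frac{\mathbb E[s(N-s)]}{N\,\mathbb E s}\in\Big[0,\,1-\frac SN\Big].$$

The linear map $M$ is the identity on constant vectors, and multiplies vectors with zero sum by $1/(N-1)$. Hence it is symmetric and $0\preceq M\preceq I$.

**Lemma 4.4.** *Under Assumption 4.1, conditionally on the past,*

$$\mathbb E\sum_{i\in\Phi}\langle z^+,\lambda_i^+\rangle\ \ge\ \rho\,\mathbb E\langle\Delta,Mu\rangle .$$

*Proof.* Condition also on $s$. Let $\delta=z^+-z=\frac1N\sum_{j\in\Phi}d_j$ and $L=\sum_{i\in\Phi}(u_i-z)$. By (3), $\sum_{i\in\Phi}\lambda_i^+=L+(N-s)\delta$. Therefore

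$$\sum_{i\in\Phi}\langle z^+,\lambda_i^+\rangle=\langle z,L\rangle+\langle\delta,\,L+(N-s)z\rangle+(N-s)\|\delta\|^2 .$$

The first term has mean zero because $\sum_{i=1}^N(u_i-z)=0$, and the last term is nonnegative. Given $j\in\Phi$, each other worker lies in $\Phi$ with probability $\frac{s-1}{N-1}$, so

$$\mathbb E\big[L+(N-s)z\mid j\in\Phi\big]=\Big(1-\frac{s-1}{N-1}\Big)(u_j-z)+(N-s)z=(N-s)(Mu)_j .$$

Since $j\in\Phi$ has probability $s/N$, the middle term has mean $\frac{s(N-s)}{N^2}\langle d,Mu\rangle$. Also, $\langle\Delta,Mu\rangle$ has mean $\frac sN\langle d,Mu\rangle$. Averaging over $s$ gives the result. ∎

### 4.2. Proof of Theorem 4.2

If $x=X_i(z,\lambda)$, then $z-\lambda-x\in\partial f_i(x)$. As $f_i(0)=0$, this gives $f_i(x)\le\langle x,z-\lambda-x\rangle$, or equivalently

$$2f_i(x)+\|x+\lambda\|^2+\|x-z\|^2\le\|z\|^2+\|\lambda\|^2. \tag{6}$$

Define

$$e_i=2f_i(x_i)+\|v_i\|^2+\|d_i\|^2,\qquad V=\sum_{i=1}^N e_i+\rho\langle u,Mu\rangle\ \ge0 .$$

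For $i\notin\Phi$, $e_i$ is unchanged. For $i\in\Phi$, (3) gives $d_i^+=x_i^+-z^+$, so (6) and (3) yield

$$e_i^+\le\|z^+\|^2+\|\lambda_i^+\|^2=\|v_i\|^2-2\langle z^+,\lambda_i^+\rangle .$$

Since $\rho M\preceq I$, the last term of $V$ increases by at most $2\rho\langle\Delta,Mu\rangle+\sum_{i\in\Phi}\|d_i\|^2$. On adding these bounds, the terms $\|d_i\|^2$ cancel:

$$V^+-V+2\sum_{i\in\Phi}f_i(x_i)\le2\rho\langle\Delta,Mu\rangle-2\sum_{i\in\Phi}\langle z^+,\lambda_i^+\rangle .$$

By Lemma 4.4, the right side has nonpositive mean. All means are finite, because there are finitely many schedules of each length.

Initially $u_i^0=z^0+\lambda_i^0$, so (6) gives $\sum_ie_i^0\le R$. Moreover $\|u^0\|^2=R$, because $\sum_i\lambda_i^0=0$. Thus $V^0\le(1+\rho)R$, and summing over the iterations gives

$$\mathbb E\sum_{k<T}\sum_{i\in\Phi_k}f_i(x_i^k)\le\Big(2-\frac SN\Big)\frac R2. \tag{7}$$

The double sum is nonnegative. On $\mathcal E$, convexity shows that it is at least $\sum_iT_if_i(\bar x_i)\ge(T/\tau)G_T$. This proves (4), since $2-q\le1/q$ for $q=S/N$.

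Finally, the event $i\in\Phi_k$ is independent of $x_i^k$ and has probability at least $S/N$. By convexity, the left side of (7) is therefore at least $(TS/N)\,\mathbb E\sum_if_i(\tilde x_i)$. This proves (5). ∎

### 4.3. Proof of Corollary 4.3

In case (a), all workers arrive at every iteration. Applying (4) with $S=N$ and $\tau=1$ gives $G_T\le R/(2T)$, which implies (2).

In case (b), let $\mathcal B$ be the bounded delay event and let $q=S/N$. This event is invariant under relabeling the workers, so conditioning on it keeps the arrival probabilities equal. A union bound over workers and windows gives

$$1-\Pr(\mathcal B)\le NT(1-q)^\tau\le NTe^{-q(\tau-2)}(1-q)^2\le(1-q)^2 .$$

Hence $\Pr(\mathcal B)\ge q(2-q)$. Since $\tau$ divides $T$, we have $\mathcal B\subseteq\mathcal E$. Dividing the first bound in (4) by $\Pr(\mathcal B)$ gives $\mathbb E[G_T\mid\mathcal B]\le\tau R/(2Tq)$, which is (2). ∎

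## 5. Counterexamples

We now refute Claim 3.1 in two ways. In the first example, the arrival sets are identically distributed but dependent. In the second, they are independent but not identically distributed.

**Theorem 5.1.** *In each setting below, there are scalar strongly convex quadratics and a random schedule, always satisfying the partial barrier and bounded delay conditions, such that async-ADMM with $\beta=1$ and zero initialization has $\sup_{T\ge\tau}\mathbb E\,G_T=\infty$.*

*(a) $N=3$, $S=1$, and $\tau$ is a sufficiently large constant. Exactly one worker arrives per iteration, and $\Pr(i\in\Phi_k)=1/3$ for all $i,k$.*

*(b) $N$ is even and sufficiently large, $S=N/2$, and $\tau=2$. The sets $\Phi_k$ are independent, and each is uniform among the sets of a prescribed size. In particular, all workers are equally likely to arrive even given the past.*

Part (a) also refutes the sharper bound for $S=1$ in Corollary 4.3 of Zhang and Kwok (2014).

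### 5.1. Quadratic Objectives

Both examples use $f_i(x)=\frac{a_i}2(x+1)^2$ with $a_i>0$, and $z^0=0$. After normalization, $f_i(x)=\frac{a_i}2x^2$ and $u^0=(1,\dots,1)$. Put $p_i=1/(1+a_i)$. At the start, and whenever it is served, worker $i$ computes $x_i=p_i(2z-u_i)$, so that

$$v_i=z-a_ix_i=(1-p_i)u_i+(2p_i-1)z=:(Au)_i. \tag{8}$$

The next lemma shows that averaging cannot hide exponential growth.

**Lemma 5.2.** *For these objectives, under bounded delay, if $\sup_{T\ge\tau}\mathbb E\,G_T<\infty$ then $\mathbb E\max_{k\le T}\|u^k\|_\infty=O(T^2)$.*

*Proof.* Let $\sigma_i(T)=T_i\bar x_i$ be the sum of the iterates delivered by worker $i$. Since $G_T\ge a_i\bar x_i^2/2$, we have $\mathbb E|\sigma_i(T)|=O(T)$. By (8), each newly stored value is an average of earlier stored values minus $a_i$ times the delivered iterate. Thus

$$\max_{k\le T}\|u^k\|_\infty\le1+\sum_{k<T}\sum_{i=1}^N a_i\,|\sigma_i(k+1)-\sigma_i(k)|,$$

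and we take expectations. Under the shifted convention of Section 3.2, with any fixed zeroth iterate, each iterate enters $\sigma_i$ at most $\tau$ iterations later. The same argument then applies with the sum over $k<T+\tau$. ∎

We also use the following consequence of the continuity of a simple eigenvalue and its left eigenvector.

**(P)** Let $C_m\to C$ be matrices of a fixed size, and let $w_m\to w$. Suppose that $C$ has a simple eigenvalue of modulus greater than 1 whose left eigenvector does not annihilate $w$. Then, for each sufficiently large $m$, $\|C_m^\ell w_m\|$ grows exponentially in $\ell$.

### 5.2. Dependent Arrivals: Proof of Theorem 5.1(a)

Take $(a_1,a_2,a_3)=(\frac1{10},\frac1{10},10)$. Serving worker $i$ sets $u_i\leftarrow v_i$ and then $v_i\leftarrow(Au)_i$, where

$$A=\frac1{11}\begin{pmatrix}4&3&3\\3&4&3\\-3&-3&7\end{pmatrix}.$$

Consider a periodic schedule with two phases. First, workers 1 and 2 are served alternately, $m$ times each. Then worker 3 is served $m$ times. Bounded delay holds for any $\tau\ge3m$. One period acts on $(u,v)\in\mathbb R^6$ by a matrix $C_m$, whose limit as $m\to\infty$ we now compute.

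In the first phase, $u_3$ keeps its starting value $b$. The largest distance of $u_1,u_2,v_1,v_2$ from $\frac34b$ is multiplied by at most $\frac7{11}$ every four iterations. These four values therefore tend to $\frac34b$.

In the second phase, those four values are frozen. The recursion for worker 3 contracts with factor $\frac7{11}$, so $u_3$ and $v_3$ approach $-\frac34(u_1+u_2)$, which tends to $-\frac98b$.

Hence $C_m$ converges to the rank-one map

$$(u,v)\mapsto u_3\cdot\big(\tfrac34,\tfrac34,-\tfrac98,\ \tfrac34,\tfrac34,-\tfrac98\big).$$

This map has the simple eigenvalue $-\frac98$. Its left eigenvector is the coordinate $u_3$, which initially equals 1. By (P), we can fix $m$ so that $(u,v)$ grows exponentially along the ends of the periods. Each $v_i$ is stored during the next period, so $\max_{k\le T}\|u^k\|_\infty$ also grows exponentially.

Now keep the objectives fixed and relabel the schedule by a single uniformly random permutation of the workers. Then $\Pr(i\in\Phi_k)=1/3$ for all $i,k$, and the divergent schedule occurs with probability $1/6$. Lemma 5.2 completes the proof. ∎

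### 5.3. Independent Arrivals: Proof of Theorem 5.1(b)

Let $h=N^{-1/2}$. Take $a_i=1/(N-1)$ for $i<N$ and $a_N=N-1$, so that $p_i=1-h^2$ for $i<N$ and $p_N=h^2$. We build the schedule from two kinds of block:

- a *full block* is one iteration that serves all workers;
- a *split block* is one iteration that serves an independent, uniformly random half of the workers, followed by one that serves all of them.

Any fixed sequence of blocks meets the conditions on the schedule in (b). At the start of each block, $v=Au$.

A full block maps $u$ to $Au$. In a split block, let $\Pi$ be the diagonal indicator matrix of the chosen half. The first iteration produces $u'=u+\Pi(A-I)u$, and the second stores

$$\Pi Au'+(I-\Pi)Au=Au+\Pi A\Pi(A-I)u .$$

Two given workers are both chosen with probability $r=\frac{N-2}{4(N-1)}$. By independence, a split block therefore multiplies $\mathbb Eu$ by

$$B=A+\big(rA+(\tfrac12-r)\operatorname{diag}A\big)(A-I),$$

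where $\operatorname{diag}A$ is the diagonal part of $A$.

Both $A$ and $\operatorname{diag}A$ preserve the plane of vectors $(\xi,\dots,\xi,\eta/h)$, on which $z=(1-h^2)\xi+h\eta$. In the coordinates $(\xi,\eta)$, (8) gives

$$A=I+hJ+O(h^2),\qquad \operatorname{diag}A=\begin{pmatrix}0&0\\0&1\end{pmatrix}+O(h^2),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Since $r=\frac14+O(h^2)$, it follows that

$$B=I+hK+O(h^2),\qquad K=\begin{pmatrix}0&5/4\\-3/2&0\end{pmatrix}.$$

Here $J^2=-I$ and $K^2=-\omega^2I$, with $\omega=\sqrt{15/8}$.

Let one period consist of $\lfloor\pi/(2\omega h)\rfloor$ split blocks followed by $\lfloor\pi/(2h)\rfloor$ full blocks. As $N\to\infty$, its $2\times2$ mean matrix converges to

$$e^{\pi J/2}\,e^{\pi K/(2\omega)}=\frac{JK}{\omega}=-\begin{pmatrix}\sqrt{6/5}&0\\0&\sqrt{5/6}\end{pmatrix}.$$

The initial vector has coordinates $(1,h)\to(1,0)$. By (P), for every sufficiently large even $N$, $\|\mathbb Eu\|$ grows exponentially along the ends of the periods. Since $\mathbb E\|u\|\ge\|\mathbb Eu\|$, Lemma 5.2 completes the proof. ∎

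### 5.4. Discussion

The hypothesis of Claim 3.1 could be read more strictly still: given any past, each worker arrives with a single probability $p$ that does not depend on $k$. A worker then misses the first $\tau$ iterations with probability $(1-p)^\tau$, so bounded delay forces $p=1$. This reading admits only synchronous runs, which Corollary 4.3(a) covers.

## 6. Conclusion

A partial barrier, bounded delay and equal arrival probabilities do not make async-ADMM converge, so the theorem of Zhang and Kwok needs different hypotheses. With a common starting point and i.i.d. symmetric arrivals, one extra quadratic term in the potential absorbs the effect of stale information. This gives their bound restricted to runs that serve every worker at least $T/\tau$ times, and an unrestricted $O(N/(TS))$ rate for averages over the master's clock. We have not determined which other arrival processes give an $O(1/T)$ rate when a fixed delay bound is enforced for all time.
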